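# When Max-Test-Calibrated Stein Shrinkage Dominates: A Quadratic Threshold in Ultra-High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein shrinkage toward a submodel improves on least squares at every parameter value once three restrictions are tested. For $p\gg n$, Yüzbaşı (2026) replaced the chi-squared statistic by a maximum statistic and the Stein constant by an inverse null moment, leaving dominance open. We determine when this construction dominates. It cannot do so with a Ridge endpoint, and self-normalized weights have unbounded prediction risk. With a ridgeless endpoint and a known or independently estimated variance, dominance is equivalent to one inequality for the acceptance region of the test. Let $q$ be the number of excluded predictors and $d$ the residual degrees of freedom of the submodel. For large $d$, dominance fails for **every** design with $q(\log q)^{18}<d^2$. For Gaussian-iid designs it sets in sharply at

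$$q\sim \tfrac18e^{\gamma}\sqrt{2\pi\log d}\;d^2(\log\log d)^2,$$

where $\gamma$ is Euler's constant. For $q=d^{\alpha}$ we find the limiting worst-case risk of Gaussian designs and show that no design of diverging Gaussian width does better. The main tool is an inequality for arbitrary designs: the LASSO, applied to pure noise at a fraction $t$ of the expected null maximum, has expected squared fit at most $(\log q)^6q^{1-t^2}$. A cap on the shrinkage restores dominance for all designs.

*Keywords:* minimaxity; positive-part estimation; Gaussian maxima; ridgeless regression; phase transition.

## 1 Introduction

The case for Stein-type estimation rests on a guarantee: it gains when the submodel is right and loses nothing when the submodel is wrong. For least squares, this holds with three or more restrictions (James and Stein, 1961). High-dimensional versions keep the form of the estimator but change its endpoints and test statistic (Gao, Ahmed and Feng, 2017; Ahmed, Ahmed and Yüzbaşı, 2023). Yüzbaşı (2026) uses the largest standardized residual association $T$ and the weight $1-\kappa/T^2$, where $1/\kappa$ is the null mean of $T^{-2}$. That article proves validity of the test and convergence to the endpoints, and explicitly makes no dominance claim.

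Several literatures bear on the question. Maruyama (2014) showed that James–Stein shrinkage based on the $\ell_\infty$ norm in $\mathbb R^d$ is minimax when its constant is at most $2(d-2)/d$. The inverse moment is then about $2\log d$, far outside this range. When $q>d$, however, the maximum runs over an overcomplete family of unit directions. Its smallest value $r$ on the unit sphere is a spherical discrepancy, and Jones and McPartlon (2020) proved that $dr^2\le\{2+o(1)\}\log(q/d)$ as $q/d\to\infty$. For random directions, Montanari, Zhong and Zhou (2024) located the corresponding one-sided threshold when $q/d$ is a large constant, and Milo (2026) bounded $r$ from below by counting facets. Lower tails of Gaussian maxima are bounded from above by Lopes and Yao (2022) and characterized up to constants by Mourtada (2026).

Our central object is the ratio

$$\rho=\frac{\kappa}{(d-2)r^2}.$$

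Dominance turns out to be equivalent to $\rho\le2$. For random directions, $\kappa\approx2\log q$ and $dr^2\approx2\log(q/d)$, which suggests a transition at $q=d^2$. The main difficulty is to rule out a better design. Correlation can make $\kappa$ much smaller than $2\log q$, so a bound on $r$ alone is not enough. We must compare $r$ with $\kappa$ for the same design, and any loss of a constant factor would change the exponent.

The article makes four contributions.

1. It gives a finite-sample necessary and sufficient condition for dominance, identifies the variants that cannot dominate, and supplies a capped rule that always does.
2. It bounds the null fit of the LASSO for arbitrary designs, with the optimal exponent, and deduces that dominance requires $q\ge d^{2-o(1)}$.
3. It finds the threshold for Gaussian-iid designs, including its leading constant, and shows that $d^{2+o(1)}$ predictors also suffice under moderate correlation.
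4. It determines the limiting worst-case risk below the threshold.

The first contribution uses standard Stein calculus. The others are the substance of the article and, to our knowledge, are new.

Section 2 defines the estimators, Section 3 states the results, and Section 4 treats computation. Section 5 discusses scope. All proofs are in Supplementary Appendix A.

## 2 Methodology

### 2.1 Model and notation

Let $y=\beta_0\mathbf 1+X\beta+\varepsilon$, with $X\in\mathbb R^{n\times p}$ and $\varepsilon\sim N_n(0,\sigma^2I_n)$. The core $A$ is fixed, or is selected on an independent sample on which we condition. Put $B=A^c$, $p_1=|A|$, $q=|B|$ and $d=n-p_1-1$.

Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis for the orthogonal complement of $\mathbf 1$ and $X_A$. Define

$$Z=U^{\mathsf T}X_B=(z_1,\dots,z_q),\qquad u_j=z_j/|z_j|,\qquad Y=U^{\mathsf T}y,$$

where $|\cdot|$ is the Euclidean norm. Then $Y\sim N_d(\mu,\sigma^2I_d)$ with $\mu=Z\beta_B$.

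**Assumption 1 (Saturated design).** The centered core has rank $p_1$, $d\ge3$, and $Z$ has rank $d$ and no zero column.

Thus $\mu$ ranges over $\mathbb R^d$, and $N(x)=\max_j|u_j^{\mathsf T}x|$ is a norm. Throughout, $G$ is a standard Gaussian vector. Set

$$a=\mathbb EN(G),\qquad \kappa=\{\mathbb EN(G)^{-2}\}^{-1},\qquad r=\min_{|\omega|=1}N(\omega).$$

Since $\mathbb E|G|^{-2}=1/(d-2)$,

$$\rho=\frac{\kappa}{(d-2)r^2}=\frac{\max_{|\omega|=1}N(\omega)^{-2}}{\int N(\omega)^{-2}\,d\omega},\tag{1}$$

where $d\omega$ is the uniform probability measure on the sphere. So $\rho$ is the largest squared radius of the acceptance region $\{N\le1\}$ divided by its mean squared radius.

### 2.2 Endpoints and estimator family

The submodel (SM) estimator is least squares on the intercept and the core. The ridgeless full-model (FM) estimator takes $\widehat\beta_B^{\rm FM}=Z^+Y$ and then fits the intercept and core by least squares. Its fitted values equal $y$.

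Let $\widehat\sigma^2=\sigma^2V$, where either $V\equiv1$ or $V\sim\chi^2_\nu/(\nu+2)$ independently of $y$. The second case arises, for example, from replicate measurements. In both cases $\mathbb EV^2=\mathbb EV$. We study

$$\widehat\beta=\widehat\beta^{\rm SM}+(1-s)(\widehat\beta^{\rm FM}-\widehat\beta^{\rm SM}).$$

The Stein-type (S), positive-part (PS) and capped positive-part (CPS) rules use

$$s_{\rm S}=\frac{\kappa\widehat\sigma^2}{N(Y)^2},\qquad s_{\rm PS}=\min(1,s_{\rm S}),\qquad s_{\rm CPS}=\min\Big\{s_{\rm PS},\frac{2(d-2)\widehat\sigma^2}{|Y|^2}\Big\}.\tag{2}$$

The implementation of Yüzbaşı (2026) differs in two respects. Its FM is penalized, and it uses the self-normalized statistic $T_{\max}^2=(d-1)N(Y)^2/\{|Y|^2-N(Y)^2\}$. Proposition 1 explains why we change both.

### 2.3 Losses

*Prediction loss* is the squared error of the fitted mean vector. For the rules (2), its expectation is $\sigma^2\{p_1+1+d\,\mathcal R\}$, where

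$$\mathcal R=\frac{\mathbb E|(1-s)Y-\mu|^2}{d\sigma^2}.$$

The ridgeless FM has $\mathcal R\equiv1$, the minimax value. We also consider the *excluded-coefficient loss* $|\widehat\beta_B-\beta_B|^2$. A rule *dominates* another if its risk is nowhere larger and somewhere smaller.

## 3 Theory

Assumption 1 is in force, and risks are conditional on the design. Unless stated otherwise, FM is ridgeless and the loss is prediction loss.

### 3.1 Variants that cannot dominate

**Proposition 1 (Obstructions).** *The following hold for every design.*

*(a) A Ridge FM with fixed positive penalty is not dominated by any coefficient estimator based on the centered response, under prediction loss or under $|\widehat\beta-\beta|^2$.*

*(b) Suppose FM is the LASSO with fixed positive penalties on $B$ and an unpenalized core. Along every ray $\mu=R\omega$, the S and PS rules in (2) have larger risk than FM for all large $R$.*

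*(c) With that LASSO FM or the ridgeless FM, the S and PS rules based on $T_{\max}$ have unbounded risk at fixed $\sigma$. The risk of FM is bounded.*

### 3.2 Exact dominance criterion

**Theorem 2 (Finite-sample criterion).** *If $\rho\le2$, then S and PS have $\mathcal R<1$ at every $(\beta,\sigma)$. If $\rho>2$, each has $\mathcal R>1$ at some $\beta$. For every design, CPS has $\mathcal R<1$ at every $(\beta,\sigma)$.*

CPS coincides with PS when $\rho\le2$. For any design, the two differ under $\beta_B=0$ with probability at most $\mathbb P\{|G|^2>2(d-2)V\}$. This is exponentially small in $d$ when $\sigma$ is known.

### 3.3 Null geometry of an arbitrary design

The residual of a LASSO with columns $v_j$ and penalty $\lambda$ is the projection of the response onto $\{x:\max_j|v_j^{\mathsf T}x|\le\lambda\}$. The distance to this set is therefore the length of the LASSO fit.

**Theorem 3 (Null fit of the LASSO).** *There is an absolute constant $q_0$ with the following property. Let $q\ge q_0$, let $v_1,\dots,v_q$ be any vectors in a Euclidean space, and put $m=\mathbb E\max_j|v_j^{\mathsf T}G|$. For $0\le t\le1$ and $K=\{x:\max_j|v_j^{\mathsf T}x|\le tm\}$,*

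$$\mathbb E\operatorname{dist}(G,K)^2\le(\log q)^6\,q^{1-t^2}.\tag{3}$$

For orthonormal vectors, the left side is $q\,\mathbb E(|G_1|-tm)_+^2\ge c\,q^{1-t^2}(\log q)^{-3/2}$. The exponent is therefore optimal for every $t$. The point of (3) is that the penalty is measured against the design's own null maximum $m$, which can be much smaller than $\sqrt{2\log q}\max_j|v_j|$.

**Theorem 4 (Quadratic barrier).** *For all sufficiently large $d$ and every design with $d\le q\le d^3$,*

$$\rho\ge\frac{\log q}{\log(q/d)+9\log\log q}.\tag{4}$$

*In particular, neither S nor PS dominates FM if $q(\log q)^{18}<d^2$.*

### 3.4 Gaussian designs

In this subsection the design is independent of the selection sample, and

$$d\to\infty,\qquad q/d\to\infty,\qquad(\log q)^3/d\to0.\tag{5}$$

This is the growth regime used by Yüzbaşı (2026). Define

$$q^*(d)=\frac{e^{\gamma}}8\sqrt{2\pi\log d}\;d^2(\log\log d)^2 .$$

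**Theorem 5 (Sharp threshold).** *Let the rows of $X$ be iid $N_p(0,I_p)$, assume (5), and fix $\epsilon\in(0,1)$. With probability tending to one over the design:*

*(a) if $q\ge(1+\epsilon)q^*(d)$, then S and PS have smaller risk than FM at every $(\beta,\sigma)$;*

*(b) if $q\le(1-\epsilon)q^*(d)$, then each has larger risk than FM at some $\beta$.*

*Both statements hold under prediction loss and under excluded-coefficient loss.*

**Proposition 6 (Correlated predictors).** *Let the rows of $X$ be iid Gaussian with nonsingular covariance. Let $\Omega$ be the conditional correlation matrix of the excluded predictors given the core. If (5) holds and $q\ge d^2\|\Omega\|_{\rm op}^2(\log q)^6$, then S and PS dominate FM with probability tending to one.*

### 3.5 Worst-case risk

For $\alpha>1$, define

$$\Psi(\alpha)=1+\max_{0\le z\le1}\frac{z^2\{(1-z)^2-(\alpha-1)\}}{\alpha(\alpha-1)}.$$

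**Theorem 7 (Limiting maximum risk).** *Let $\sigma$ be known, $d\to\infty$ and $\log q/\log d\to\alpha\in(1,\infty)$.*

*(a) Every design sequence with $a\to\infty$ satisfies $\liminf\sup_\beta\mathcal R_{\rm PS}\ge\Psi(\alpha)$.*

*(b) For Gaussian-iid designs, $\sup_\beta\mathcal R_{\rm PS}\to\Psi(\alpha)$ in probability.*

We have $\Psi(\alpha)=1$ for $\alpha\ge2$. For $\alpha<2$ the maximizer is $z=(3-\sqrt{8\alpha-7})/4$, which gives $\Psi(1.5)\approx1.008$, $\Psi(1.2)\approx1.11$ and $\Psi(1.1)\approx1.38$. The transition is of third order, since $\Psi(\alpha)-1\sim(2-\alpha)^3/54$ as $\alpha\uparrow2$. As $\alpha\downarrow1$, the maximum risk diverges like $1/\{16(\alpha-1)\}$.

## 4 Computation

CPS requires only $|Y|^2$ in addition to the quantities used by PS. It does not require $r$, which is the value of a nonconvex problem. If $\kappa$ is estimated from independent Gaussian draws, Theorem 2 holds conditionally on those draws with $\widehat\kappa$ in place of $\kappa$. Hence CPS dominates for any number of draws.

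Failure of PS has a simple certificate: any $x$ with $\kappa|x|^2>2(d-2)N(x)^2$. The proof of Theorem 4 obtains such a vector as the residual of a LASSO fitted to simulated noise.

## 5 Discussion

For inverse-moment calibration of a maximum test, the classical requirement of three restrictions becomes a requirement of about $d^2$ restrictions. Adding predictors raises the calibration $\kappa$, but it also fills in the directions that the test detects poorly. The second effect compensates for the first at $q=d^{2+o(1)}$, and no arrangement of the predictors lowers this exponent.

The results assume homoskedastic Gaussian errors. The positive ones need a ridgeless endpoint and external information about the variance. The exponent two belongs to the weight $1-\kappa/T^2$, and CPS shows that other weights can avoid it.

Theorems 3–5 and 7 are large-dimension statements, and we have not optimized the logarithmic factors in (3) and (4). The primary simulation and the data analysis in Yüzbaşı (2026) have $\log q/\log d$ near $2.1$ and $2.05$. Asymptotics cannot decide these cases, but the guarantee for CPS holds at every sample size.

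# Supplementary material

## A Proofs and technical derivations

We take $\sigma=1$ and write $L=\log q$ and $\bar\Phi=1-\Phi$. The constants $c,C>0$ may change from line to line. We use the standard facts that a $\tau$-Lipschitz function of $G$ has variance at most $\tau^2$, and deviates from its mean by more than $u$ in a given direction with probability at most $e^{-u^2/(2\tau^2)}$.

For $d\ge3$ and a unit vector $\omega$,

$$\sup_{R>0}\mathbb E\big(R/|R\omega+G|\big)^{5/2}<\infty.\tag{6}$$

Indeed, the density of $R\omega+G$ is at most $e^{-R^2/8}$ on the centered ball of radius $R/2$, and $|x|^{-5/2}$ is locally integrable.

### A.1 Proof of Proposition 1

(a) Ridge is the posterior mean under a proper Gaussian prior on $\beta$. An estimator whose risk is nowhere larger has no larger Bayes risk. Its coefficients, or its fitted values under prediction loss, must then agree with those of Ridge almost everywhere. The two risks are equal.

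(b) The LASSO fit of $\mu$ is $\widehat\mu=Y-\Pi Y$, where $\Pi$ projects onto a bounded symmetric polytope $K$ with nonempty interior. Its support function satisfies $\widehat\mu^{\mathsf T}\Pi Y=h_K(\widehat\mu)$. With $Y=R\omega+G$,

$$|(1-s)\widehat\mu-\mu|^2-|\widehat\mu-\mu|^2=s^2|\widehat\mu|^2-2s\widehat\mu^{\mathsf T}G+2s\,h_K(\widehat\mu).$$

We have $s|\widehat\mu|\le CV/|Y|$ and $Rs\widehat\mu\to\kappa V\omega/N(\omega)^2$. By (6), $R$ times the risk difference tends to $2\kappa\,\mathbb EV\,h_K(\omega)/N(\omega)^2>0$.

(c) Both FM fits differ from $Y$ by a bounded vector, so their risks are bounded. The self-normalized factor $s$ is homogeneous of degree zero. It is continuous and positive at any unit vector $\omega\notin\{\pm u_j\}$. Along $\mu=R\omega$, the loss divided by $R^2$ tends to $s(\omega)^2>0$. Apply Fatou's lemma. ∎

### A.2 Proof of Theorem 2

For later use, let $N$ be any norm, $\kappa$ any positive constant, and $Q$ a positive definite matrix. Put $\iota=1$ for S and $\iota=\mathbf 1\{s<1\}$ for PS. Let $\Delta_Q(\mu)$ be the risk of $(1-s)Y$ minus that of $Y$ under the quadratic form $Q$.

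The map $Y\mapsto sY$ is weakly differentiable with derivative $O(V|Y|^{-2})$, and $\nabla s=-2\iota s\nabla N/N$. The identity of Stein (1981), applied given $V$, yields

$$\Delta_Q(\mu)=\mathbb E\Big[s^2Y^{\mathsf T}QY-2s\operatorname{tr}Q+4\iota s\frac{\nabla N(Y)^{\mathsf T}QY}{N(Y)}\Big].\tag{7}$$

Given $Y$, the ratio $s/V$ is a nonincreasing function $\varphi(V)$. Hence

$$\mathbb E\{(V-1)s\mid Y\}\le\varphi(1)\,\mathbb E\{(V-1)V\}=0.$$

Since $s^2\le\kappa Vs/N(Y)^2$, it follows that

$$\Delta_Q(\mu)\le\mathbb E\{s\,\psi_\iota(Y)\},\qquad\psi_\iota(x)=\frac{\kappa\,x^{\mathsf T}Qx}{N(x)^2}-2\operatorname{tr}Q+4\iota\frac{\nabla N(x)^{\mathsf T}Qx}{N(x)}.\tag{8}$$

The integrand in (7) is at most $C(V+V^2)/|Y|^2$ in absolute value. So (6) gives, at every unit vector $\omega$ where $N$ is differentiable,

$$\lim_{R\to\infty}R^2\Delta_Q(R\omega)=\frac{\kappa\,\mathbb EV}{N(\omega)^2}\,\psi_1(\omega).\tag{9}$$

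Now take $Q=I$. Euler's identity gives

$$\psi_\iota(x)=\kappa|x|^2/N(x)^2-2d+4\iota\le(d-2)(\rho-2).$$

If $\rho\le2$, this is nonpositive. For PS it is negative on the event $\{s=1\}$. For S it is negative on an open set, because a polyhedral norm is not constant on the sphere. Thus $\Delta_I<0$ everywhere.

If $\rho>2$, then $\psi_1>0$ at differentiability points near a minimizer of $N$ on the sphere, and (9) gives $\Delta_I>0$ far along such a ray.

Finally, CPS is the PS rule for the norm $\max\{N(x),\sqrt{\kappa/(2d-4)}\,|x|\}$ with the same $\kappa$. For that norm $\psi_\iota\le4\iota-4$, so $\Delta_I<0$ everywhere. ∎

### A.3 Proof of Theorem 3

Projecting a Gaussian vector onto a convex set is the method of Rothvoss (2017) in discrepancy theory. Milo (2026) combines such a projection with a count of subspaces spanned by facet normals. Our additional step uses the constraints active at the projection to bound $m$ itself from below.

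We need two lemmas of a known type. The first is in the spirit of Hargé (2004). The second uses successive residual variances, as in Hartigan (2014).

**Lemma 8 (Contraction).** *If $f:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz and $\mathbb Ef(G)=0$, then $\mathbb E\varphi(f(G))\le\mathbb E\varphi(G)$ for every convex $\varphi\ge0$.*

*Proof.* Let $\mathsf B,\mathsf B'$ be independent Brownian motions. The Clark–Ocone formula gives $f(\mathsf B_1)=\int_0^1J_u\,d\mathsf B_u$, where $J_u=\mathbb E\{Df(\mathsf B_1)\mid\mathcal F_u\}$ has operator norm at most one. Put $\eta=\int_0^1(I-J_uJ_u^{\mathsf T})^{1/2}d\mathsf B_u'$. By Lévy's characterization, $f(\mathsf B_1)+\eta$ is standard Gaussian. Since $\mathbb E(\eta\mid\mathsf B)=0$, Jensen's inequality applies. ∎

Call a sequence of vectors *$\tau$-separated* if each is at distance at least $\tau$ from the span of its predecessors. Subsequences inherit this property.

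**Lemma 9 (Separated vectors).** *Let $v_1,\dots,v_k$ be $\tau$-separated, let $b>0$, and put $\delta=\{1-2\bar\Phi(b)\}^k$. Then $\mathbb P(\max_i|v_i^{\mathsf T}G|\le\tau b)\le\delta$. If $\delta\le1/2$, then also*

$$\mathbb E\max_iv_i^{\mathsf T}G\ge\tau b-2\delta\max_i|v_i|.$$

*Proof.* Given its predecessors, $v_i^{\mathsf T}G$ is normal with variance at least $\tau^2$. It lies in $[-\tau b,\tau b]$ with conditional probability at most $1-2\bar\Phi(b)$. This proves the first claim.

Put $M=\max_iv_i^{\mathsf T}G$. By symmetry, $\mathbb P(M>\tau b)\ge(1-\delta)/2$. Gaussian isoperimetry gives

$$\mathbb P\{M>\operatorname{med}M+2\delta\max_i|v_i|\}\le\bar\Phi(2\delta)<(1-\delta)/2.$$

Hence $\tau b\le\operatorname{med}M+2\delta\max_i|v_i|$. The median of a convex function of $G$ is at most its mean (Kwapień, 1994). ∎

We turn to the theorem. In this subsection $N(x)=\max_j|v_j^{\mathsf T}x|$, $m>0$, and $q$ exceeds a sufficiently large absolute constant.

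The set $K$ contains the orthogonal complement of the $v_j$, so the left side of (3) is at most $q$. We may therefore assume $t^2L>6\log L$. Put

$$\lambda=tm,\qquad\vartheta=1-1/L,\qquad k=\lceil L^3q^{1-t^2}\rceil,$$

$$b_1^2=2t^2L-5\log L+8,\qquad b_2^2=2(1-t^2)L+2\log L.$$

Then $L^3\le k\le q$, $0<b_1^2\le2t^2L$ and $1\le b_2^2\le2L$.

Let $\xi$ be the projection of $G$ onto $K$, and put $\widehat\mu=G-\xi$. The projection is odd and 1-Lipschitz, so Lemma 8 applies to $\xi$. Call $v\in\{\pm v_j\}$ *active* if $v^{\mathsf T}\xi=\lambda$. The optimality conditions give

$$\widehat\mu=\sum_{v\text{ active}}c_v\,v,\qquad c_v\ge0.\tag{10}$$

**Step 1: projections on few predictors.** Let $\Gamma(x)$ be the largest length of the projection of $x$ onto a span of $k$ of the $v_j$. This is a seminorm. The chi-squared moment generating function gives

$$\mathbb Ee^{\vartheta\Gamma(G)^2/2}\le\binom qkL^{k/2}\le\exp\{k(t^2L-\tfrac52\log L+1)\}.$$

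By Lemma 8, the same bound holds for $\xi$. Since $\vartheta b_1^2/2\ge b_1^2/2-1$, Markov's inequality yields

$$\mathbb P\{\Gamma(G)^2>kb_1^2\}\le e^{-k},\qquad\mathbb P\{\Gamma(\xi)^2>kb_1^2\}\le e^{-k}.\tag{11}$$

**Step 2: a greedy selection.** Start from $E_0=\{0\}$. At step $i$, choose the first active vector $v$, in a fixed ordering, such that

$$v^{\mathsf T}P_{E_{i-1}^\perp}\xi\ge\vartheta\lambda.$$

Write $P_{E_{i-1}^\perp}v=\tau_ie_i$ with $\tau_i>0$ and $|e_i|=1$, and put $E_i=E_{i-1}+\mathbb Rv$. The $e_i$ are orthonormal and $\tau_i\,e_i^{\mathsf T}\xi\ge\vartheta\lambda$. Stop when no vector qualifies, or after $k$ steps.

**Step 3: the selection sometimes stops early.** Let $\mathcal E$ be the event that $k$ steps are completed and $\Gamma(\xi)^2\le kb_1^2$. On $\mathcal E$ we have $\sum_i(e_i^{\mathsf T}\xi)^2\le kb_1^2$. At least $k/L$ indices therefore satisfy $(e_i^{\mathsf T}\xi)^2\le b_1^2/\vartheta$. The corresponding active vectors are $\tau$-separated with $\tau=\vartheta^{3/2}\lambda/b_1$.

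Apply Lemma 9 to these vectors with $b=b_2$. Since

$$2(k/L)\bar\Phi(b_2)\ge cL^2q^{1-t^2}e^{-b_2^2/2}/b_2\ge c\sqrt L,$$

we have $\delta\le e^{-c\sqrt L}$. Also $|v_j|\le\sqrt{\pi/2}\,m\le2m$.

Let $G'$ be an independent copy of $G$, and choose $\phi\in(0,\pi/2)$ with $\tan\phi=b_2/b_1$. Every selected vector has inner product $\lambda$ with $\xi$. Hence, on $\mathcal E$,

$$\begin{aligned}\mathbb E\{N(\xi\cos\phi+G'\sin\phi)\mid G\}&\ge\lambda\cos\phi+\tau b_2\sin\phi-4\delta m\\&\ge m\Big\{\vartheta^{3/2}\,\frac{t\sqrt{b_1^2+b_2^2}}{b_1}-4\delta\Big\}.\end{aligned}\tag{12}$$

Direct calculation gives

$$t^2(b_1^2+b_2^2)-b_1^2=(5-3t^2)\log L-8(1-t^2)\ge2\log L-8.$$

As $b_1^2\le2L$, the square of the fraction in (12) is at least $1+(\log L-4)/L$. The right side of (12) is therefore at least $m(1+4/L)$.

On the other hand, Lemma 8 applied given $G'$ shows that

$$\mathbb EN(\xi\cos\phi+G'\sin\phi)\le\mathbb EN(G\cos\phi+G'\sin\phi)=m.\tag{13}$$

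Thus $\mathbb P(\mathcal E)\le(1+4/L)^{-1}\le1-3/L$. By (11), the selection stops before completing $k$ steps with probability at least $3/L-e^{-k}$.

**Step 4: an early stop forces a small fit.** Suppose it stops early, at the subspace $E$. Every active $v$ then satisfies $v^{\mathsf T}P_E\xi>\lambda/L$. By (10),

$$\frac\lambda L\sum_vc_v\le\widehat\mu^{\mathsf T}P_E\xi=(P_EG-P_E\xi)^{\mathsf T}P_E\xi\le\frac{|P_EG|^2}4\le\frac{\Gamma(G)^2}4.$$

Also by (10),

$$|\widehat\mu|^2=\widehat\mu^{\mathsf T}G-\lambda\sum_vc_v\le N(G)\sum_vc_v.$$

Gaussian concentration gives $\mathbb P\{N(G)>m\sqrt L\}\le e^{-cL}$. Combining this with (11) and Step 3, with probability at least $1/L$,

$$|\widehat\mu|^2\le\frac{\sqrt L}{t}\cdot\frac L4\cdot2t^2Lk\le L^{11/2}q^{1-t^2}=:D^2.$$

**Step 5: concentration.** The function $|\widehat\mu|=\operatorname{dist}(G,K)$ is 1-Lipschitz, so its variance is at most one. Step 4 and Chebyshev's inequality give $\mathbb E|\widehat\mu|\le D+\sqrt L$. Hence

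$$\mathbb E|\widehat\mu|^2\le(D+\sqrt L)^2+1\le L^6q^{1-t^2}.\qquad∎$$

### A.4 Proof of Theorem 4

The calibration $\kappa$ can be much smaller than $a^2$. We first remove a few directions, using the selection of Dvoretzky and Rogers (1950).

**Lemma 10 (Calibration and width).** *For every sufficiently large $k<d$, there is a subspace $F$ of dimension $d-k$ such that $m_F=\mathbb EN(P_FG)$ satisfies $m_F^2\le(1+C/\log k)\kappa$, with $C$ absolute.*

*Proof.* Choose $k$ of the $u_j$ in turn, each farthest from the span of those already chosen. Let $\tau>0$ be the last distance, and let $F$ be the orthogonal complement of the chosen vectors. They are $\tau$-separated, and $|P_Fu_j|\le\tau$ for all $j$.

By Lemma 9, $N(G)$ stochastically dominates $\tau\max_{i\le k}|G_i|$. Since $\mathbb E(\max_{i\le k}|G_i|)^{-4}\sim(2\log k)^{-2}$, we get $\mathbb EN(G)^{-4}\le(\tau^2\log k)^{-2}$. In particular $\kappa\ge\tau^2\log k$. So we may assume $\eta:=\tau/m_F\le(\log k)^{-1/2}$.

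The variable $\zeta=N(P_FG)/m_F$ has mean one and is $\eta$-Lipschitz. By Anderson's inequality it is stochastically dominated by $N(G)/m_F$. Split at $N(G)=m_F/2$ and apply Cauchy–Schwarz to the lower part:

$$\frac{m_F^2}\kappa\le\mathbb E(\zeta\vee\tfrac12)^{-2}+\eta^{-2}\,\mathbb P(\zeta\le\tfrac12)^{1/2}\le1+48\eta^2+\eta^{-2}e^{-1/(16\eta^2)}.$$

The last step uses $(\zeta\vee\frac12)^{-2}\le1-2(\zeta-1)+48(\zeta-1)^2$. The right side is at most $1+C\eta^2$. ∎

Take $k=\lceil\sqrt d\rceil$, so that $\log k\ge L/6$. Apply Theorem 3 in $F$ with

$$v_j=P_Fu_j,\qquad t^2=\frac{\log(q/d)+8\log L}L\le1.$$

The projection $\xi\in F$ satisfies $N(\xi)\le tm_F$ and $\mathbb E|P_FG-\xi|\le\sqrt d/L$. Since $\mathbb E|P_FG|\ge\sqrt{d-k-1}$, some realization has $|\xi|\ge(1-2/L)\sqrt d$. Therefore

$$dr^2\le(1-2/L)^{-2}t^2m_F^2\le(1+C/L)\,t^2\kappa\le\frac{\log(q/d)+9\log L}{L}\,\kappa.$$

This proves (4). Its right side exceeds two when $qL^{18}<d^2$, and Theorem 2 applies. ∎

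### A.5 Proof of Theorem 5

The entries of $Z$ are iid standard normal, so the $u_j$ are iid uniform on the sphere. Put $W(\omega)=dN(\omega)^2$ and $\bar\kappa=d\kappa/(d-2)$. By (1),

$$1/\bar\kappa=\int W(\omega)^{-1}d\omega,\qquad\rho=\bar\kappa/\min_\omega W(\omega).$$

**Step 1: cap probabilities.** Let $h(w)=\mathbb P\{d(u_1^{\mathsf T}\omega)^2>w\}$. The variable here has density proportional to $w^{-1/2}(1-w/d)_+^{(d-3)/2}$. Hence

$$h(w)\sim\sqrt{\frac2{\pi w}}\,e^{-w/2}\quad(1\ll w=O(L)),\qquad h(w+v)\le e^{-v/4}h(w)\quad(w,v\ge0).\tag{14}$$

The first relation uses $L^2=o(d)$, and the second holds for $d\ge6$.

Let $h_2(w,\varrho)$ be the probability that the exceedance occurs at both of two unit vectors with $|\omega^{\mathsf T}\omega'|=\varrho$. A joint exceedance implies $d\{u_1^{\mathsf T}(\omega\pm\omega')\}^2>4w$ for one choice of sign. Thus

$$h_2(w,\varrho)\le2h\{2w/(1+\varrho)\}\le2h(w)e^{-w(1-\varrho)/8}.\tag{15}$$

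Two coordinates of $\sqrt d\,u_1$ have joint density at most $\exp\{-(1-4/d)|x|^2/2\}$. For $\varrho\le1/2$, the pair $\sqrt d(u_1^{\mathsf T}\omega,u_1^{\mathsf T}\omega')$ therefore has density at most $2\exp\{-(1-\varrho-4/d)|x|^2/2\}$. Integration gives

$$h_2(w,\varrho)\le Cw^{-1}e^{-w+\varrho w}\qquad(\varrho\le\tfrac12,\ 1\le w=O(L)).\tag{16}$$

**Step 2: the calibration.** Put $\ell=2L-\log(\pi L)$. We claim that

$$\bar\kappa=\ell+2\gamma+o_p(1).\tag{17}$$

By (14), $qh(\ell+2x)\to e^{-x}$. So $\{W(\omega)-\ell\}/2$ converges to the standard Gumbel law, whose mean is $\gamma$. For independent uniform $\omega,\omega'$ we have $\varrho\to0$ in probability. At these levels (15) then gives $qh_2\to0$, so the two limits are independent.

Define $\zeta(\omega)=\ell\{W(\omega)-\ell\}/W(\omega)$, so that $W^{-1}=\ell^{-1}-\zeta\ell^{-2}$. We check that $\mathbb E\zeta^4$ is bounded. On $\{W\ge\ell/2\}$ we have $|\zeta|\le2|W-\ell|$, and (14) gives

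$$\mathbb P(W>\ell+v)\le Ce^{-v/4},\qquad\mathbb P(W\le\ell-v)\le\exp(-ce^{v/4}).$$

On $\{W<\ell/2\}$ we have $|\zeta|\le\ell^2/W$. Use nine directions to control the negative moment and the others to control the probability. This yields

$$\mathbb E(W^{-4};W<\ell/2)\le Ce^{-(q-9)h(\ell/2)}=o(\ell^{-8}).$$

Consequently $\mathbb E\zeta(\omega)\to2\gamma$ and $\mathbb E\zeta(\omega)\zeta(\omega')\to4\gamma^2$. Thus $\int\zeta\,d\omega\to2\gamma$ in mean square, which proves (17).

**Step 3: the critical level.** Fix $\eta\in\mathbb R$, and put $w=\ell/2+\gamma+\eta$ and $\Lambda=qh(w)$. By (14),

$$\Big(\frac{\Lambda}{\frac12d\log w}\Big)^2\sim\frac{8e^{-\gamma-\eta}\,q}{d^2\sqrt{\pi L}\,(\log L)^2}.\tag{18}$$

The right side is eventually increasing in $q$. At $q=(1\pm\epsilon)q^*(d)$ it tends to $(1\pm\epsilon)e^{-\eta}$. We can therefore fix $\eta$ and $\delta\in(0,1/2)$ such that, eventually:

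- in case (a), $\eta>0$ and $\Lambda\ge(1+2\delta)\frac12d\log w$;
- in case (b), $\eta<0$ and $\Lambda\le(1-2\delta)\frac12d\log w$.

**Step 4: in case (a), $\min W>w$ with probability tending to one.** We count facets, as in Milo (2026, Proposition 4.1). The number $r$ is the distance from the origin to the nearest facet of $\operatorname{conv}\{\pm u_j\}$. Almost surely, each facet is spanned by $d$ signed directions with distinct indices.

The distance from the origin to the affine hull of $d$ independent uniform points of the sphere has density $c_d(1-x^2)^{(d^2-2d-1)/2}$ on $[0,1]$ (Miles, 1971). Here $c_d\le d$. For these points to span a facet, the other $q-d$ directions must lie in the corresponding slab. Hence

$$\mathbb P(\min W\le w)\le d\Big(\frac{2eq}d\Big)^d\sup_{0\le v\le w}\exp\Big\{-\frac{d-3}2v-(q-d)h(v)\Big\}.$$

By (14), $h(v)\ge h(w)\{1+(w-v)/4\}$. Since $(q-d)h(w)\ge2d$ eventually, the supremum is attained at $v=w$. Also $qe^{-w/2}\le C\sqrt w\,\Lambda$. The logarithm of the bound, divided by $d$, is therefore at most

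$$\tfrac12\log w+\log(C\Lambda/d)-(1-d/q)\Lambda/d+o(1).$$

This tends to $-\infty$.

**Step 5: in case (b), $\min W\le w$ with probability tending to one.** We use the second-moment method, as Montanari, Zhong and Zhou (2024) do for fixed $q/d$. Let $\mathcal V$ be the spherical measure of $\{W\le w\}$. Then $\mathbb E\mathcal V=\{1-h(w)\}^q$ and

$$\frac{\mathbb E\mathcal V^2}{(\mathbb E\mathcal V)^2}\le\mathbb E_\varrho\exp\Big[\frac{q\,h_2(w,\varrho)}{\{1-h(w)\}^2}\Big],$$

where $\varrho$ is the absolute inner product of two independent uniform unit vectors.

In this case $w\le2.1\log d$ and $qe^{-w}\le C\sqrt w$. In the table, the first two rows use (16), the third uses (15), and the last uses $h_2\le h$.

| Range of $\varrho$ | Bound on the exponent | Bound on the probability |
|---|---|---|
| $[0,1/w]$ | $Cw^{-1/2}$ | $1$ |
| $(1/w,1/5]$ | $C\sqrt d$ | $2e^{-d/(2w^2)}$ |
| $(1/5,1-w^{\delta-1}]$ | $3\Lambda e^{-w^\delta/8}=o(d)$ | $2e^{-d/50}$ |
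| $(1-w^{\delta-1},1]$ | $\{1+o(1)\}\Lambda$ | $\sqrt d\,(2w^{\delta-1})^{(d-3)/2}$ |

The first range contributes at most $1+o(1)$, and the next two contribute $o(1)$. The last contributes at most $\exp[-\{\delta-o(1)\}\frac12d\log w]$. Thus $\mathbb P(\mathcal V>0)\ge(\mathbb E\mathcal V)^2/\mathbb E\mathcal V^2\to1$.

**Step 6: the two losses.** Combine Steps 4 and 5 with (17). With probability tending to one, $\rho\le2-c/L$ in case (a) and $\rho\ge2+c/L$ in case (b). Theorem 2 settles prediction loss.

The excluded-coefficient loss is the quadratic form of $(1-s)Y-\mu$ with matrix $Q=(ZZ^{\mathsf T})^{-1}$, plus the squared length of the component of $\beta_B$ in $\ker Z$. The second term is common to all the rules. Rescale $Q$ to have eigenvalues in $[1,\chi]$. The Gaussian singular-value bounds give $\chi=1+O_p(\sqrt{d/q})$.

Since $|\nabla N|=1$ and $\kappa\ge1$ with probability tending to one,

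$$|\nabla N(x)^{\mathsf T}Qx|/N(x)\le\chi/r\le\chi\sqrt{d\rho}.$$

The function in (8) therefore satisfies

$$\sup\psi_\iota\le\chi d\rho-2d+4\chi\sqrt{d\rho},\qquad\sup\psi_1\ge(d-2)\rho-2\chi d-4\chi\sqrt{d\rho}.$$

If $q\ge d^{3/2}$, both $\chi-1$ and $d^{-1/2}$ are $o_p(1/L)$. The first bound is then negative in case (a), and the second is positive in case (b). If $q<d^{3/2}$, Theorem 4 gives $\rho\ge3-o(1)$ while $\chi\to1$, so the second bound is again positive. Apply (8) and (9). ∎

### A.6 Proof of Proposition 6

After rescaling its columns, $Z$ has iid $N(0,\Omega)$ rows. Chi-squared concentration and (5) give $\max_j|z_j|^2\le d\{1+o_p(1/L)\}$.

For a fixed unit vector $\omega$, the vector $Z^{\mathsf T}\omega$ has the law of $(v_j^{\mathsf T}G)_j$, where the $v_j$ are unit vectors with Gram matrix $\Omega$. Every subspace $E$ satisfies $\sum_j|P_Ev_j|^2\le\|\Omega\|_{\rm op}\dim E$. Greedy selection thus yields a $\sqrt{1-1/L}$-separated sequence of length $k\ge q/(L\|\Omega\|_{\rm op})$. By Lemma 9,

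$$\mathbb P(\|Z^{\mathsf T}\omega\|_\infty^2\le L+2)\le\exp(-ck/\sqrt{qL})\le\exp(-c\,dL^{3/2}).$$

A $1/d$-net of the sphere has at most $(3d)^d=e^{O(dL)}$ points. By a union bound, with probability tending to one,

$$\min_\omega\|Z^{\mathsf T}\omega\|_\infty\ge\sqrt{L+2}-2/\sqrt d\ge\sqrt{L+1}.$$

Hence $2(d-2)r^2\ge2L+2-o_p(1)$. Jensen's inequality gives $\kappa\le a^2\le2L+2\log2$. So $\rho\le2$ with probability tending to one. ∎

### A.7 Proof of Theorem 7

Put $\theta_0=\sqrt{1-1/\alpha}$ and, for $t\ge0$,

$$f_t(s)=(1-s)^2+t^2s^2,\qquad g(t)=\max_{0\le\theta\le\theta_0}\{\theta t+\sqrt{1-\theta^2}\}.$$

If $t\le\sqrt{\alpha-1}$, then $g(t)^2=1+t^2$ and $f_t\{g(t)^{-2}\}<1$. Otherwise $g(t)=(1+t\sqrt{\alpha-1})/\sqrt\alpha$. In that range, substitute $z=\alpha/(1+t\sqrt{\alpha-1})\in(0,1)$, so that $g(t)^{-2}=z^2/\alpha$. This gives

$$\sup_{t\ge0}f_t\{g(t)^{-2}\}=\sup_{t>\sqrt{\alpha-1}}f_t\{g(t)^{-2}\}=\Psi(\alpha).\tag{19}$$

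**Part (a).** Let $M$ be the median of $N(G)$, so that $|M-a|\le1$. Latała and Oleszkiewicz (2005) proved that

$$\mathbb P\{N(G)\le\delta M\}\le\tfrac12(2\delta)^{M^2/4},\qquad0<\delta<\tfrac12.$$

Since $a\to\infty$, the variables $a^2/N(G)^2$ are eventually uniformly integrable and tend to one in probability. Thus $\kappa/a^2\to1$.

Fix $t>\sqrt{\alpha-1}$. Choose $\theta>\theta_0$ close enough to $\theta_0$ that $t\ge\theta/\bar\theta$, where $\bar\theta=\sqrt{1-\theta^2}$. Let $\xi$ be the projection of an independent Gaussian vector $G'$ onto $\{N\le\theta a\}$. Since $\alpha(1-\theta^2)<1$, Theorem 3 gives $|\xi|^2/d\to1$ in probability.

Use $\mu=t\xi$ as a prior. The variable $N(\theta\xi+\bar\theta G)$ is a 1-Lipschitz function of $(G',G)$. Its mean is at most $a$, as in (13). Therefore

$$N(t\xi+G)\le(t-\theta/\bar\theta)N(\xi)+N(\theta\xi+\bar\theta G)/\bar\theta\le a\{t\theta+\bar\theta+o_p(1)\}.$$

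So $s_{\rm PS}\ge s_0-o_p(1)$, where $s_0=(t\theta+\bar\theta)^{-2}$ lies in $[1/(1+t^2),1]$.

The normalized loss is $f_t(s_{\rm PS})+o_p(1)$, and $f_t$ increases on $[1/(1+t^2),1]$. By Fatou's lemma, the average of $\mathcal R_{\rm PS}$ over the prior has lower limit at least $f_t(s_0)$. Let $\theta\downarrow\theta_0$ and use (19).

**Part (b).** By (17), $a^2\ge\kappa\to\infty$ in probability, so part (a) gives the lower bound.

For the upper bound, fix $\theta\in(0,\theta_0)$. Each cap $\{u:\sqrt d\,u^{\mathsf T}\omega\ge\theta\sqrt{2L}\}$ has measure $P_\theta=q^{-\theta^2+o(1)}$. Apply Vapnik's relative-deviation inequality to half-spaces (Anthony and Shawe-Taylor, 1993). The probability that some such cap contains fewer than $qP_\theta/2$ directions is at most

$$4(2q+1)^{d+1}e^{-qP_\theta/16}.$$

This tends to zero because $\alpha(1-\theta^2)>1$. Also $\max_{i\ne j}|u_i^{\mathsf T}u_j|\le C\sqrt{L/d}$ with probability tending to one. Condition on a design with these properties for all $\theta$ in a fine finite grid.

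Write $\mu=t\sqrt d\,\omega$. By the Sudakov–Fernique inequality and Gaussian concentration, the maximum of $u_j^{\mathsf T}G$ over the cap around $\omega$ is at least $\{\sqrt{1-\theta^2}-o_p(1)\}\sqrt{2L}$. Hence

$$N(Y)\ge\{\theta t+\sqrt{1-\theta^2}-o_p(1)\}\sqrt{2L},$$

with error probabilities uniform in $\mu$. Recall that $\kappa\le2\log(2q)$. For any fixed $\epsilon\in(0,1)$, a sufficiently fine grid therefore gives

$$\sup_\mu\mathbb P(s_{\rm PS}>\bar s)\to0,\qquad\bar s=(1+\epsilon)g(t)^{-2}.$$

The loss is convex in $s$. On $\{s_{\rm PS}\le\bar s\}$ it is at most $\max(|G|^2,|G-\bar sY|^2)$. Since $\bar s(1+t)$ is bounded uniformly in $t$, the expectation of this maximum, divided by $d$, is

$$\max\{1,f_t(\bar s)\}+o(1)\le\Psi(\alpha)+C\epsilon+o(1)$$

uniformly in $\mu$.

Finally, nonempty caps give $dr^2\ge cL$. So $s_{\rm PS}|Y|\le\sqrt\kappa/r\le C\sqrt d$ for every $Y$, and the exceptional event contributes $o(1)$ to $\mathcal R_{\rm PS}$. Let $\epsilon\downarrow0$. ∎

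## B Additional theoretical targets

Theorems 4 and 5 locate the smallest $q$ that permits dominance only up to a power of $\log d$. The exact order for the best deterministic design remains open. We also do not know whether orthonormal vectors maximize the left side of (3) up to a constant factor, or whether the condition $a\to\infty$ can be removed from Theorem 7(a).
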